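# A Short Proof of Last-Iterate Convergence for Policy Gradients in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Constrained Reinforcement Learning* seeks a policy that minimizes one expected cost while keeping others below given thresholds. Montenegro et al. (2025) give *global last-iterate* guarantees for the primal-dual method C-PG under gradient domination, both for the learned stochastic policy and for the deterministic policy obtained by removing its noise. We give a short, self-contained proof of both results. Once the multipliers are rescaled, C-PG is an inexact projected gradient method on a single function, and one inequality for its Moreau envelope replaces the coupled primal and dual recursions. The proof covers both projections, which the original argument omits, and saves a logarithm for every domination exponent below 2. Two points of the original statement need correction, and we give a counterexample for each.

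## 1. Introduction

Policy gradient methods for Constrained Markov Decision Processes (CMDPs; Altman, 1999) usually descend a Lagrangian in the policy parameters and ascend it in the multipliers. Since the final policy is the one deployed, guarantees should concern the *last iterate*. Montenegro et al. (2025), henceforth [M25], extend Montenegro et al. (2024b) and give such guarantees for their algorithm C-PG. Their theorem *Convergence of $\mathcal P_K$* bounds a primal-dual potential. Their theorem *Sample Complexity for Deterministic Deployment* carries this bound over to deterministic policies.

Their proof follows Yang et al. (2020). It derives one recursion for the primal error and another for the dual error, then tunes a weight to absorb the cross terms. This takes a five-part computation, several structural lemmas and an appendix on comparison sequences.

**Original Contribution.** We replace that computation by a descent argument for one function. No result of [M25] is used.

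- In Section 3, we prove convergence of the potential. With exact gradients, C-PG is plain projected gradient descent. With estimated gradients, the proof rests on a relative-error bound (Lemma 3.4) and one use of nonexpansiveness (Lemma 3.5).
- In Section 4, we deduce the deterministic deployment theorem.

The printed statement of [M25] cannot be kept in two places. First, where the primal projection acts, gradient domination must involve the normal cone. Otherwise the theorem is false (Example A.1). Second, for exponent $\psi=2$ and estimated gradients, the statement omits a logarithm that appears in the proof and tables of [M25]. We recover the tabulated rate when the regularization satisfies $\omega\log(1/\epsilon)=O(1)$, which includes their recommended choice $\omega=O(\epsilon)$. For fixed $\omega$ we pay one more logarithm, and this is necessary (Example A.2).

Section 5 credits the techniques we borrow.

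## 2. Preliminaries

**Notation.** Norms are Euclidean and $t^+=\max\{t,0\}$, componentwise. For a closed convex set $X$, we write $\Pi_X$ for the projection and $N_X(u)=\{n:\langle n,z-u\rangle\le0\ \ \forall z\in X\}$ for the normal cone at $u\in X$. We use three textbook facts:

- $\Pi_X$ is nonexpansive.
- $u=\Pi_X(z)$ if and only if $z-u\in N_X(u)$.
- If $u$ minimizes a differentiable function $q$ on $X$, then $-\nabla q(u)\in N_X(u)$.

**Constrained Optimization Problem.** Consider a CMDP with horizon $T$, discount $\gamma$ and costs $c_0,\dots,c_U\in[0,1]$, where $U\ge1$. Let $J_{\max}=\sum_{t<T}\gamma^t<\infty$. A vector $v$ in a closed convex set $\mathcal V$ parametrizes either a stochastic policy (*action-based* exploration, AB) or a distribution over policy parameters (*parameter-based* exploration, PB). Let $J_i(v)\in[0,J_{\max}]$ be the expected discounted $i$-th cost. Given thresholds $b_i\in[0,J_{\max}]$, the problem is
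$$\min_{v\in\mathcal V}J_0(v)\quad\text{s.t.}\quad g(v):=(J_i(v)-b_i)_{i=1}^U\le0 .$$

## 3. Global Convergence of the Last Iterate

### 3.1 The Regularized Lagrangian

For $\omega\in(0,1]$, let
$$\mathcal L_\omega(v,\lambda)=J_0(v)+\langle\lambda,g(v)\rangle-\tfrac\omega2\|\lambda\|^2,\qquad \Lambda=\{\lambda\ge0:\|\lambda\|\le\sqrt U J_{\max}/\omega\}.$$
The maximum over $\Lambda$ is attained at $\lambda^*(v)=g(v)^+/\omega$ and equals $H(v)=J_0(v)+\|g(v)^+\|^2/(2\omega)$. By the chain rule, $\nabla H(v)=\nabla_v\mathcal L_0(v,\lambda^*(v))$. Put $H^*=\inf_{\mathcal V}H$.

C-PG performs the alternating updates
$$v_{k+1}=\Pi_{\mathcal V}\big(v_k-\zeta_v\widehat\nabla_v\mathcal L_\omega(v_k,\lambda_k)\big),\qquad \lambda_{k+1}=\Pi_\Lambda\big(\lambda_k+\zeta_\lambda\widehat\nabla_\lambda\mathcal L_\omega(v_{k+1},\lambda_k)\big).$$
Its error is measured by the potential
$$\mathcal P_k(\chi)=\mathbb E[H(v_k)-H^*]+\chi\,\mathbb E[H(v_k)-\mathcal L_\omega(v_k,\lambda_k)].$$
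Both terms are nonnegative, so a bound for $\chi=1$ holds for all $\chi\in[0,1]$.

### 3.2 Assumptions

Write $\operatorname{gap}(v,\lambda)=\mathcal L_0(v,\lambda)-\inf_{\mathcal V}\mathcal L_0(\cdot,\lambda)$.

**Assumption 3.1 (Weak $\psi$-gradient domination).** There are $\psi\in[1,2]$, $\alpha_1>0$ and $\beta_1\ge0$ such that, for all $v\in\mathcal V$, $\lambda\in\Lambda$ and $n\in N_{\mathcal V}(v)$,
$$\|\nabla_v\mathcal L_0(v,\lambda)+n\|^\psi\ge\alpha_1\operatorname{gap}(v,\lambda)-\beta_1 .$$

**Assumption 3.2 (Regularity).** The map $g$ is $L_1$-Lipschitz. The gradient $\nabla_v\mathcal L_0$ is $L_2$-Lipschitz in $v$ and $L_3$-Lipschitz in $\lambda$, and $\|\nabla J_0\|\le G$. Here $L_2=O(1/\omega)$, while $L_1,L_3,G>0$ do not depend on $\omega$.

**Assumption 3.3 (Estimators).** Conditionally on everything sampled earlier, the estimators $\widehat\nabla_v\mathcal L_\omega$ and $\widehat\nabla_\lambda\mathcal L_\omega$ are unbiased, with variances at most $V_v$ and $V_\lambda$.

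**Remark 3.1 (Comparison with [M25]).** These are the assumptions of [M25], except that they take $n=0$ and do not list $G$. Their proof treats $\Pi_{\mathcal V}$ as never acting, and in that situation the two sets of assumptions are equivalent.

Indeed, suppose that primal steps never leave $\mathcal V$. By convexity, $v-t\nabla_v\mathcal L_0(v,\lambda)\in\mathcal V$ for $0\le t\le\zeta_v$. Hence $\langle n,\nabla_v\mathcal L_0\rangle\ge0$, and adding $n$ cannot reduce the norm. Moreover, for $\lambda=0$ and $t=\min\{\zeta_v,1/L_2\}$, smoothness gives $\frac t2\|\nabla J_0\|^2\le J_{\max}$. So $\sup\|\nabla J_0\|$, which does not involve $\omega$, is finite.

Assumption 3.1 also covers cases where the projection does act. One example is direct tabular policies with a fully supported initial distribution, for which $\psi=1$ and $\beta_1=0$ (Agarwal et al., 2021, Lemma 4).

### 3.3 Convergence Analysis

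The letters $C$ and $c$ denote positive constants that may change from line to line. Like those in $O(\cdot)$, they do not depend on $\epsilon$, $\omega$, $K$, the initial point, or the noise level $\sigma$ of Section 4. Let
$$S_\psi(\epsilon)=\epsilon^{1-2/\psi}\quad(\psi<2),\qquad S_2(\epsilon)=\log(1/\epsilon).$$

**Theorem 3.1 (Convergence of the potential).** *Let Assumptions 3.1–3.3 hold, and let $\epsilon\in(0,1/2]$ and $\chi\in[0,1]$. There are constant learning rates such that $\mathcal P_K(\chi)\le\epsilon+\beta_1/\alpha_1$ for every $K\ge K_0$, where:*

1. *$K_0=O(\omega^{-1}S_\psi(\epsilon))$ for exact gradients;*
2. *$K_0=O(\omega^{-3}\epsilon^{1-4/\psi})$ if $\psi<2$, $V_v=O(\omega^{-2})$ and $V_\lambda=O(1)$;*
3. *$K_0=O\big(\omega^{-3}\epsilon^{-1}\log\frac1\epsilon\cdot(1+\omega\log\frac1\epsilon)\big)$ if $\psi=2$, with the same variances.*

Item 1 matches Table 1 of [M25], and item 2 improves on it by a logarithm. Their restriction $\chi<1/5$ is not needed.

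We begin with two elementary lemmas. Define
$$\varphi(s)=\min\{s,s^\psi\},\qquad h(t)=\max\{(t^+)^2,(t^+)^{2/\psi}\}.$$
The function $h$ is convex and nondecreasing. For $C\ge1$ and $s\ge0$,
$$t\le C\varphi(s)\ \Longrightarrow\ h(t)\le C^2s^2. \tag{1}$$

**Lemma 3.2 (Large gradients).** *Let $M=J_{\max}+(\beta_1+(1+G)^2)/\alpha_1$ and $w(s)=\min\{s^\psi/\alpha_1,Ms\}$. For $v,\lambda,n$ as in Assumption 3.1 and $s=\|\nabla_v\mathcal L_0(v,\lambda)+n\|$,*
$$\operatorname{gap}(v,\lambda)\le\beta_1/\alpha_1+w(s).$$

*Proof.* The bound with $s^\psi/\alpha_1$ is the assumption, and $s^\psi/\alpha_1\le Ms$ if $s\le1$. For $s>1$, use
$$\mathcal L_0(\cdot,\lambda)=s\,\mathcal L_0(\cdot,\lambda/s)-(s-1)J_0 .$$
This gives $\|\nabla_v\mathcal L_0(v,\lambda/s)+n/s\|\le1+G$. Applying the assumption at $(\lambda/s,n/s)$, we get $\operatorname{gap}(v,\lambda)\le s\,(\operatorname{gap}(v,\lambda/s)+J_{\max})\le Ms$. ∎

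Since $w\le M\varphi$, the following holds with $\bar\beta=\beta_1/\alpha_1$:
$$\operatorname{gap}(v,\lambda)\le\bar\beta+C\varphi(\|\nabla_v\mathcal L_0(v,\lambda)+n\|)\qquad\text{for all }v\in\mathcal V,\ \lambda\in\Lambda,\ n\in N_{\mathcal V}(v). \tag{D}$$
The rest of this section uses Assumption 3.1 only through (D), and its constants do not depend on $\bar\beta\ge0$. Because $H\ge\mathcal L_\omega(\cdot,\lambda^*(v))$, with equality at $v$,
$$H(v)-H^*\le\operatorname{gap}(v,\lambda^*(v))\le\bar\beta+C\varphi(\|\nabla H(v)+n\|). \tag{2}$$

**Lemma 3.3 (Recurrence).** *Let $a\in(0,1]$, $\delta\in(0,1/2]$ and $r_0\le C/a$. Suppose that*
$$r_{k+1}\le r_k-2a\,h(\min\{r_k,r_{k+1}\})+a\,h(\delta)\qquad\text{for all }k.$$
*Then $r_k\le2\delta$ for all $k\ge k_0$, where $k_0=O(S_\psi(\delta)/a)$.*

*Proof.* If $r_k$ and $r_{k+1}$ both exceed some $t\ge\delta$, then $r_k-r_{k+1}\ge a\,h(t)$. So, until it first reaches $(-\infty,\delta]$, the sequence decreases and has at most $1+t/(a\,h(t))$ terms in $(t,2t]$.

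Sum over $t=2^j\delta<r_0$, $j\ge0$. There are $O(a^{-1}\log(1/\delta))$ such values, and $t/h(t)=\min\{t^{-1},t^{1-2/\psi}\}$ sums to $O(S_\psi(\delta))$. This gives $k_0$.

Afterwards, a step starting at or below $\delta$ ends at or below $\delta+a\,h(\delta)\le2\delta$. A step starting above $\delta$ cannot go up. ∎

### 3.4 Exact Gradients

*Proof of Theorem 3.1, item 1.* Take $\zeta_\lambda=1/\omega$. Then $\lambda_k=\Pi_\Lambda(g(v_k)/\omega)=\lambda^*(v_k)$ for $k\ge1$. From that point on, $\mathcal P_k(\chi)=H(v_k)-H^*$, and C-PG is projected gradient descent on $H$.

The gradient $\nabla H=\nabla_v\mathcal L_0(\cdot,\lambda^*(\cdot))$ is Lipschitz with constant $L=L_2+L_1L_3/\omega$. Take $\zeta_v=1/L$ and put $d=v_{k+1}-v_k$. Then $n=-Ld-\nabla H(v_k)$ lies in $N_{\mathcal V}(v_{k+1})$, so $\langle\nabla H(v_k),d\rangle\le-L\|d\|^2$. Therefore
$$H(v_{k+1})\le H(v_k)-\tfrac L2\|d\|^2,\qquad\|\nabla H(v_{k+1})+n\|\le2L\|d\|.$$
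By (2) and (1), $r_k=H(v_k)-H^*-\bar\beta$ satisfies $r_{k+1}\le r_k-c\,\omega\,h(r_{k+1})$. Since $r_1\le C/\omega$, Lemma 3.3 with $\delta=\epsilon/2$ concludes. ∎

### 3.5 Estimated Gradients

We rescale the multipliers so that both updates have the same learning rate. Put
$$\kappa=16L_3/\omega,\qquad\lambda=\kappa y,\qquad\zeta_v=\zeta,\qquad\zeta_\lambda=\kappa^2\zeta .$$
For $x=(v,y)\in X:=\mathcal V\times\kappa^{-1}\Lambda$, define
$$f(x)=\mathcal L_\omega(v,\kappa y),\qquad F=(F_v,F_y)=(\nabla_vf,-\nabla_yf),\qquad P(x)=2H(v)-f(x)-H^*\ge0 .$$
Then $\mathcal P_k(1)=\mathbb E P(x_k)$, and C-PG takes alternating projected steps of size $\zeta$ along estimates of $-F$. Their total variance is at most $V_v+\kappa^2V_\lambda$. Fix $V\ge\max\{V_v+\kappa^2V_\lambda,\ \omega^{-2}\}$, and set
$$m=\kappa^2\omega,\qquad\ell=L_2+\kappa(L_1+L_3)+m,\qquad\bar\tau=1/(8\ell).$$
Both $m$ and $\ell$ have exact order $1/\omega$. We have $\|\nabla_v\mathcal L_0\|\le G+L_3\|\lambda\|$ and $F_y=my-\kappa g(v)$, with $g$ and $y$ bounded. Hence $P$ and its Lipschitz constant $\Gamma$ on $X$ are $O(1/\omega)$.

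The key observation is that $F$ is the gradient of $P$ up to a small relative error.

**Lemma 3.4 (Relative error).** *If $u\in X$ and $p\in\nabla P(u)+N_X(u)$, then*
$$\|F(u)-\nabla P(u)\|\le\tfrac14\|p\|,\qquad P(u)\le\bar\beta+C\varphi(\|p\|)+\frac{\|p\|^2}{2m}.$$

*Proof.* Write $u=(v,y)$ and $p=\nabla P(u)+(n_v,n_y)$. Let $y^*=\lambda^*(v)/\kappa$ and $\rho=\|y-y^*\|$. The function $-f(v,\cdot)$ is quadratic with Hessian $mI$, and its gradient at $y$ is $p_y-n_y$. Since $\langle n_y,y-y^*\rangle\ge0$,
$$0\le H(v)-f(u)=\langle p_y-n_y,y-y^*\rangle-\tfrac m2\rho^2\le\|p\|\rho-\tfrac m2\rho^2 .$$
Thus $\rho\le2\|p\|/m$ and $H(v)-f(u)\le\|p\|^2/(2m)$.

The vector $e=\nabla H(v)-\nabla_vf(u)$ therefore satisfies $\|e\|\le L_3\kappa\rho\le\|p\|/8$. The first claim follows from $\nabla P(u)-F(u)=(2e,0)$. For the second, $\nabla H(v)+n_v=p_v-e$ has norm at most $2\|p\|$, so (2) gives $H(v)-H^*\le\bar\beta+C\varphi(\|p\|)$. ∎

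We track the Moreau envelope
$$\Phi_\tau(x)=\min_{u\in X}\Big\{P(u)+\frac{\|x-u\|^2}{2\tau}\Big\}.$$
The next lemma shows that it decreases up to a noise term, even when $\tau$ is slightly reduced.

**Lemma 3.5 (One step).** *If $\zeta\le\tau\le\bar\tau$ and $\tau'\ge\tau-\zeta/2$, then*
$$\mathbb E\Phi_{\tau'}(x_{k+1})\le\mathbb E\Phi_\tau(x_k)-c\,\zeta\,h\big(\mathbb E\Phi_\tau(x_k)-\bar\beta\big)+\zeta^2V/\tau' .$$

*Proof.* Condition on the past, and write $x=x_k=(v,y)$ and $x'=x_{k+1}=(v',y')$. Let $u$ attain $\Phi_\tau(x)$ and put $p=(x-u)/\tau$. Optimality gives $p\in\nabla P(u)+N_X(u)$. Hence
$$u=\Pi_X\big(u+\zeta p-\zeta\nabla P(u)\big),\qquad x'=\Pi_X\big(x-\zeta\widetilde F-\zeta\xi\big),$$
where $\widetilde F=(F_v(v,y),F_y(v',y))$ and $\xi$ is the estimation error.

The two arguments of $\Pi_X$ differ by $z-\zeta\xi$, where $z=(\tau-\zeta)p+\zeta(\nabla P(u)-\widetilde F)$ is bounded. Each block of $z$ is determined before the corresponding block of $\xi$ is drawn, so $\mathbb E\langle z,\xi\rangle=0$. By nonexpansiveness,
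$$\mathbb E\|x'-u\|^2\le\mathbb E\|z\|^2+\zeta^2V. \tag{3}$$

Assumption 3.2 gives $\|\widetilde F-F(u)\|\le\ell(\tau\|p\|+\|x'-u\|)$. Put $\eta=\zeta\ell$, so that $\eta\le1/8$ and $\eta\tau\le\zeta/8$. By Lemma 3.4,
$$\|z\|\le(\tau-\tfrac58\zeta)\|p\|+\eta\|x'-u\|\le(1-\eta)(\tau-\tfrac\zeta2)\|p\|+\eta\|x'-u\| .$$
Square this using convexity, substitute into (3) and rearrange:
$$\mathbb E\|x'-u\|^2\le(\tau-\tfrac\zeta2)^2\|p\|^2+2\zeta^2V .$$
Using $u$ as a candidate in $\Phi_{\tau'}(x')$, we obtain
$$\mathbb E\Phi_{\tau'}(x')\le P(u)+\tfrac12(\tau-\tfrac\zeta2)\|p\|^2+\frac{\zeta^2V}{\tau'}=\Phi_\tau(x)-\tfrac\zeta4\|p\|^2+\frac{\zeta^2V}{\tau'}. \tag{4}$$

It remains to bound $\|p\|$ from below. From $\Phi_\tau(x)\le P(x)\le P(u)+\Gamma\tau\|p\|$ we get $\|p\|\le2\Gamma=O(1/\omega)$. Since $1/m$ and $\tau$ are $O(\omega)$,
$$(1/m+\tau)\|p\|^2\le C\min\{\|p\|,\|p\|^2\}\le C\varphi(\|p\|).$$
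Lemma 3.4 now gives $\Phi_\tau(x)-\bar\beta\le C\varphi(\|p\|)$, and (1) gives $\|p\|^2\ge c\,h(\Phi_\tau(x)-\bar\beta)$. Insert this into (4), take total expectations and apply Jensen's inequality. ∎

**Proposition 3.6.** *Assume (D) and Assumptions 3.2 and 3.3. There is $c_0>0$ such that, if $\delta\in(0,1/2]$ and $0<\zeta\le c_0\,\omega\,\delta^{2/\psi}/V$, then*
$$\mathcal P_K(1)\le\bar\beta+2\delta+C\zeta V\log(1/\zeta)\qquad\text{for all }K\ge CS_\psi(\delta)/\zeta .$$
*The constants do not depend on $\bar\beta$, $V$, $\delta$ or $\zeta$.*

*Proof.* For small $c_0$ we have $\zeta\le\min\{\bar\tau,1/2\}$ and $\zeta^2V/\bar\tau\le\frac12c\,\zeta\,h(\delta)$, where $c\le1$ is the constant of Lemma 3.5. That lemma with $\tau=\tau'=\bar\tau$, followed by Lemma 3.3 with $a=c\zeta/2$, gives
$$\mathbb E\Phi_{\bar\tau}(x_k)\le\bar\beta+2\delta\qquad\text{for }k\ge CS_\psi(\delta)/\zeta .$$

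Use this at $k=K-N$, where $N=\lfloor2\bar\tau/\zeta\rfloor=O(1/\zeta)$. In the last $N$ steps, apply Lemma 3.5 along the parameters
$$\bar\tau,\quad N\zeta/2,\quad (N-1)\zeta/2,\quad\dots,\quad\zeta/2,$$
and drop the term containing $h$. This yields
$$\mathbb E\Phi_{\zeta/2}(x_K)\le\bar\beta+2\delta+2\zeta V\sum_{j=1}^N\frac1j .$$
Finally, $P\le\Phi_\tau+\tau\Gamma^2/2$ because $P$ is $\Gamma$-Lipschitz, and $\Gamma^2=O(V)$. ∎

*Proof of Theorem 3.1, items 2 and 3.* Take $V=C\omega^{-2}$ and $\zeta=c_0\omega\delta^{2/\psi}/V$. Since $\omega\log(1/\omega)\le1$, after $O(\omega^{-3}\delta^{-2/\psi}S_\psi(\delta))$ steps we have
$$\mathcal P_K(1)\le\beta_1/\alpha_1+C\big(\delta+\omega\,\delta^{2/\psi}\log(1/\delta)\big).$$
Choose $\delta=c\epsilon$ if $\psi<2$, and $\delta=c\epsilon/(1+\omega\log(1/\epsilon))$ if $\psi=2$, with $c$ small. ∎

## 4. Deploying the Deterministic Policy

### 4.1 The Noise Model

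We use the model of Montenegro et al. (2024a) and [M25]. Let $\mu_\theta$ be a deterministic policy with costs $J_{\mathrm D,i}(\theta)$, where $\theta$ ranges over a closed convex set $\mathcal V=\Theta$. Exploration uses centered noise in $\mathbb R^{d_\dagger}$ with density $\phi$ and second moment at most $d_\dagger\sigma^2$.

- In the PB case, one draw $Z$ is added to $\theta$ for the whole trajectory.
- In the AB case, independent draws $Z=(Z_t)_{t<T}$ are added to the actions, and we set $\|Z\|^2=T^{-1}\sum_t\|Z_t\|^2$. Here $T<\infty$, since otherwise the bound of [M25] is infinite.

Let $j_i(\theta,z)$ be the expected $i$-th cost when the noise is frozen at $z$. In both cases,
$$J_i(\theta)=\mathbb E\,j_i(\theta,Z),\qquad J_{\mathrm D,i}(\theta)=j_i(\theta,0),\qquad\mathbb E\|Z\|\le\sigma\sqrt{d_\dagger}.$$

C-PG runs on the noisy costs $J_i$, with fresh trajectories for each update. It uses sample costs for the dual gradient. For the primal gradient it uses the standard unbiased estimators PGPE (PB; Sehnke et al., 2010) or GPOMDP (AB; Baxter and Bartlett, 2001). A subscript D marks quantities built from $J_{\mathrm D,i}$ in place of $J_i$. In particular, $\mathcal P_{\mathrm D,K}(\chi)$ is the deterministic potential evaluated at the same iterates.

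### 4.2 Assumptions

**Assumption 4.1 (Regularity).** The gradients $\nabla_\theta j_i(\cdot,z)$ are bounded and Lipschitz, uniformly in $z$. Moreover, for some $L_{1\dagger},L_{2\dagger}>0$,
$$|j_i(\theta,z)-j_i(\theta,0)|\le L_{1\dagger}\|z\|,\qquad\|\nabla_\theta j_i(\theta,z)-\nabla_\theta j_i(\theta,0)\|\le L_{2\dagger}\|z\| .$$

For PB, $j_i(\theta,z)=J_{\mathrm D,i}(\theta+z)$, so this is the Lipschitz continuity and smoothness of $J_{\mathrm D,i}$ assumed in [M25]. For AB, the two inequalities are the form in which [M25] use their assumption on non-stationary policies, with the horizon absorbed into the constants. Their argument also needs smoothness in $\theta$. We list it explicitly, because Lipschitz continuity of $\mu_\theta$ does not supply it.

**Assumption 4.2 (Domination).** $\mathcal L_{\mathrm D,0}$ satisfies Assumption 3.1 with constants $\alpha_{\mathrm D}$ and $\beta_{\mathrm D}$.

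If the primal projection never acts, the case $n=0$ assumed in [M25] suffices. The proof below then gives (D) for $n=0$, and Remark 3.1 extends it to all $n$.

**Assumption 4.3 (Scores).** $\mathbb E_\phi\|\nabla\log\phi\|^2\le Cd_\dagger/\sigma^2$. In the AB case, $\mu_\theta(s)$ also has a uniformly bounded Jacobian in $\theta$.

### 4.3 Convergence Analysis

Let $\Lambda_{\max}=UJ_{\max}/\omega$, which bounds $\|\lambda\|_1$ on $\Lambda$. Define
$$\Delta_q=(1+\Lambda_{\max})L_{q\dagger}\,\sigma\sqrt{d_\dagger}\quad(q=1,2),\qquad\beta_\dagger=\beta_{\mathrm D}+2\alpha_{\mathrm D}\Delta_1+\Delta_2^\psi .$$
This $\beta_\dagger$ is the constant derived in [M25], evaluated at $\|\lambda\|_1=\Lambda_{\max}$. Their displayed formula has misprints in its last term, so we follow their derivation.

**Theorem 4.1 (Deterministic deployment).** *Let Assumptions 4.1–4.3 hold. Let $\sigma\in(0,1]$, $0<\omega\le1/\log(e/\sigma)$, $\epsilon\in(0,1/2]$ and $\chi\in[0,1/2]$. There are constant learning rates $\zeta_\theta$ and $\zeta_\lambda$, of orders $\omega^3\sigma^2\epsilon^{2/\psi}$ and $\omega\sigma^2\epsilon^{2/\psi}$, such that*
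$$\mathcal P_{\mathrm D,K}(\chi)\le\epsilon+\frac{\beta_\dagger}{\alpha_{\mathrm D}}+4(1+\Lambda_{\max})L_{1\dagger}\,\sigma\sqrt{d_\dagger}\qquad\text{for every }K\ge K_0 .$$
*Here $K_0=O(\omega^{-3}\sigma^{-2}\epsilon^{1-4/\psi})$, with an additional factor $\log(1/\epsilon)$ only if $\psi=2$ and $\omega>\sigma$. One trajectory per update suffices.*

The condition on $\omega$ makes explicit the requirement in [M25] that $\omega$ be sufficiently small. The learning rates have the orders used in their proof, which incurs the logarithm for every $\psi$.

*Proof.* **Part I: regularity and variance.** Averaging Assumption 4.1 over $Z$ gives Assumption 3.2. It also gives, on $\Theta\times\Lambda$,
$$|\mathcal L_\omega-\mathcal L_{\mathrm D,\omega}|\le\Delta_1,\qquad\|\nabla_\theta\mathcal L_\omega-\nabla_\theta\mathcal L_{\mathrm D,\omega}\|\le\Delta_2. \tag{5}$$

Sample costs are bounded, so $V_\lambda\le UJ_{\max}^2$. Every score has $L^2$ norm $O(1/\sigma)$, and every one-step Lagrangian cost is at most $1+\Lambda_{\max}$. The cost at time $t$ multiplies one score in PGPE and a sum of $t+1$ scores in GPOMDP. By Minkowski's inequality, both estimators have $L^2$ norm $O(\omega^{-1}\sigma^{-1}\sum_{t<T}(t+1)\gamma^t)$. We may therefore take $V=C\omega^{-2}\sigma^{-2}$.

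**Part II: domination.** Let $s=\|\nabla_\theta\mathcal L_0(\theta,\lambda)+n\|$ with $n\in N_\Theta(\theta)$. By (5) and Lemma 3.2 applied to $\mathcal L_{\mathrm D,0}$,
$$\operatorname{gap}(\theta,\lambda)\le2\Delta_1+\beta_{\mathrm D}/\alpha_{\mathrm D}+w(s+\Delta_2).$$
The function $w$ is nondecreasing, and $w(Rs)\le R^2w(s)$ for $R\ge1$. Put $t=\min\{1,L_{1\dagger}/(6ML_{2\dagger})\}$.

- If $s\le t\Delta_2$, then $w(s+\Delta_2)\le(1+3t)\,w(\Delta_2)\le\Delta_2^\psi/\alpha_{\mathrm D}+3tM\Delta_2\le\Delta_2^\psi/\alpha_{\mathrm D}+\Delta_1/2$.
- Otherwise, $w(s+\Delta_2)\le(1+1/t)^2M\varphi(s)$.

So (D) holds with $\bar\beta=\beta_\dagger/\alpha_{\mathrm D}+\Delta_1/2$.

**Part III: training.** Apply Proposition 3.6 with
$$\delta=\tfrac18\min\{\epsilon+\Delta_1,1\},\qquad\zeta=c\,\omega\,\epsilon^{2/\psi}/V .$$
We have $\omega\log(1/\omega)\le1$, $\omega\log(1/\sigma)\le1$ and $\log(1/\epsilon)\le\log(1/\sigma)+\sigma/\epsilon$. Hence
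$$\zeta V\log(1/\zeta)\le C\,c\log(1/c)\,(\epsilon+\sigma).$$
Since $\sigma=O(\Delta_1)$, a small $c$ makes the last term in the proposition at most $(\epsilon+\Delta_1)/4$. Thus
$$\mathcal P_K(\chi)\le\epsilon+\beta_\dagger/\alpha_{\mathrm D}+\Delta_1\qquad\text{for }K\ge CS_\psi(\delta)/\zeta .$$
We always have $S_\psi(\delta)=O(S_\psi(\epsilon))$. If $\omega\le\sigma$, then $\Delta_1$ is bounded below and $S_\psi(\delta)=O(1)$. This gives the stated $K_0$.

**Part IV: removing the noise.** By (5), each of $\mathcal L_\omega$, $H$ and $H^*$ changes by at most $\Delta_1$. The potential is the expectation of $(1+\chi)H-H^*-\chi\mathcal L_\omega$, so it changes by at most $(2+2\chi)\Delta_1\le3\Delta_1$. ∎

## 5. Related Work

**Primal-Dual Policy Gradients.** The algorithm and the two theorems are due to Montenegro et al. (2024b) and [M25]. The comparison (5) between noisy and deterministic costs follows Montenegro et al. (2024a). Lu et al. (2026) obtain last-iterate rates for a different method, based on entropy-regularized natural policy gradients, with tabular and log-linear policies.

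**Gradient Descent-Ascent.** The potential comes from Yang et al. (2020), who treat the unconstrained case with $\psi=2$ and $\beta_1=0$. Kalogiannis et al. (2025) add projections under a two-sided proximal Polyak–Łojasiewicz condition, using batches that grow with the accuracy. Both works estimate primal and dual progress separately. Lemma 3.4 removes the need to do so.

**Moreau Envelopes and Last Iterates.** Davis and Drusvyatskiy (2019) introduced the envelope as a potential for projected stochastic methods, together with the device of writing the proximal point as a projected step. Fatkhullin and He (2024) combine it with gradient domination. Letting the envelope parameter vanish at the final iteration is due, for convex minimization, to Grimmer and Shen (2026) and Condat and Richtárik (2026). The resulting logarithm is familiar from Shamir and Zhang (2013). Our contribution is to apply these tools to the joint primal-dual potential, for which the update direction is only an approximate gradient.

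Section 3.4 is the standard sufficient-decrease argument (Attouch et al., 2013). For plain minimization, the exponent $1-4/\psi$ appears in Fatkhullin et al. (2022).

## 6. Conclusion

After a change of scale, C-PG descends its own potential up to a relative error of $1/4$. One envelope inequality then gives the stochastic last-iterate rates, with both projections and without batching. A uniform perturbation bound transfers these rates to deterministic policies. We do not know whether the factor $\omega^{-3}$ is optimal.

## Appendix A. Why the Two Corrections Are Needed

These examples are not used in the proofs above. In both, $J_{\max}=1$.

**Example A.1 (Primal projection).** Let $\mathcal V=[0,1]\times[-1,1]$, $J_0(v)=(1+v_1-v_2^2)/2$ and $g\equiv0$. This is a one-step CMDP in which a costly action is played with probability $J_0(v)$.

Since $\|\nabla J_0\|\ge1/2$ and $\operatorname{gap}\le1$, gradient domination with $n=0$ holds for every $\psi$, with $\alpha_1=1/4$ and $\beta_1=0$. Yet exact C-PG started at $v=0$ never moves, and $\mathcal P_k(\chi)\ge1/2$ for all $k$.

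**Example A.2 (Dual projection).** Fix $\omega\in(0,1]$ and $\chi>0$. Suppose that the learning rates and $K$ depend on the estimators only through their variance bounds, as in [M25]. We show that $\psi=2$ then requires $K=\Omega(\epsilon^{-1}\log^2(1/\epsilon))$, matching item 3 of Theorem 3.1. The construction adapts the rare-jump counterexamples of Pemantle and Rosenthal (1999).

Take $U=2$, $J_0\equiv0$, $g\equiv(-1,0)$ and $\lambda_0=(0,1)$. Assumptions 3.1 and 3.2 hold with $\psi=2$ and $\beta_1=0$, and
$$\mathcal P_K(\chi)=\chi\,\mathbb E\big[\lambda_{K,1}+\tfrac\omega2\|\lambda_K\|^2\big].$$
Put $\eta=\omega\zeta_\lambda$ and $N=\min\{K,\max\{1,\lfloor1/(3\eta)\rfloor\}\}$. For $1\le j\le N$, consider the $j$-th step from the end. If the first multiplier is zero, perturb its gradient by $+3j$ or $-3j$, each with probability $1/(4j^2)$. All other gradients are exact. The estimator is unbiased with variance at most $9/2$.

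If $\eta>1/3$, then $\lambda_{K,1}\ge2/(3\omega)$ with probability $1/4$, so $\mathcal P_K(\chi)$ is bounded away from zero.

If $\eta\le1/3$, the first multiplier never exceeds $1/\omega$, so the norm constraint in $\Lambda$ is inactive and $\lambda_{k,2}=(1-\eta)^k$. In particular, the step index is a function of the current iterate, and so is the law of the noise.

A positive jump at index $j$ sets the first multiplier to $(3j-1)\zeta_\lambda$. Each later step lowers it by at most $2\zeta_\lambda$, so $\lambda_{K,1}\ge j\zeta_\lambda$. Since $\sum_j1/(4j^2)<1/2$, the first positive jump occurs at index $j$ with probability at least $1/(8j^2)$. Hence
$$\mathcal P_K(\chi)\ge\chi\Big(\frac{\zeta_\lambda}8\log(N+1)+\frac\omega2(1-\eta)^{2K}\Big).$$

Now suppose $\mathcal P_K(\chi)\le\epsilon$ with $\epsilon$ small. The second term forces $K=\Omega(\eta^{-1}\log(1/\epsilon))$, and so $N+1\ge1/(3\eta)$. The first term forces $\eta=O(\epsilon)$, and then $\eta=O(\epsilon/\log(1/\epsilon))$. The lower bound follows.

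The same instance shows that $\Pi_\Lambda$ cannot be ignored, as it is in Part II of the proof in [M25]. From $\lambda=0$, one noisy step with $j=1$ creates a dual error of order $\zeta_\lambda$, whereas their estimate gives $O(\zeta_\lambda^2)$.
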